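# The price of an asymmetric loss: Exponential sample sizes for regularised UC-PUAL on trifurcate data with a margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** UC-PUAL is a kernel classifier for positive-unlabelled (PU) data that combines the hinge loss on positive instances with the absolute loss on negative instances. It was designed for trifurcate data, in which the negative class lies between two groups of positives. We determine how many instances it needs when the groups are separated by slabs of width $\gamma$ on a unit sphere of arbitrary dimension. Suppose that the kernel is bounded by one and that the inverse regularisation parameter is at most a constant times the sample size. Then, for small $\gamma$ and $\epsilon$, the worst-case sample size for excess risk $\epsilon$ is $\exp(\Theta(\gamma^{-1/2}\log(1/\epsilon)))$ with the best kernel. The lower bound holds for every kernel and on noise-free data, and a Gaussian kernel attains the upper bound. Under the same conditions, the absolute loss on both classes needs $\exp(\Theta(\gamma^{-1}\log(1/\epsilon)))$ instances. The hinge loss on both classes needs only polynomially many on noise-free data, but its exponent has the same order as that of UC-PUAL when positives may also occur among the negatives.

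**Keywords:** Positive-unlabelled learning; Trifurcate data; Sample complexity; Kernel lower bounds

## 1. Introduction

In positive-unlabelled (PU) learning, a classifier is trained from one sample of positive instances and one sample of unlabelled instances. When the class prior is known, these samples give an unbiased estimator of the expected loss [3,4], which can be minimised over a kernel space.

Wang, Zhu and Xue [1] built UC-PUAL on this estimator. They target trifurcate data, where positives occur on both sides of the negatives. Following PUAL [2], they use an asymmetric loss. A positive instance incurs the hinge loss, so a large correct score costs nothing. A negative instance incurs the absolute loss, so its score is pulled towards $-1$ from both directions. Their main theorem states that UC-PUAL is universally consistent for universal kernels and suitable regularisation.

Consistency does not measure the benefit of the asymmetry, and the finite-sample bound in [1, Theorem 2] involves an unquantified, distribution-dependent constant. We therefore ask how good a guarantee can be on trifurcate data, if the kernel is chosen as well as possible.

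Let $\gamma$ be the gap between the classes on the unit sphere, $n$ the smaller of the two sample sizes, and $c'$ the inverse regularisation parameter of [1]. Kernels are normalised by $k(x,x)\le1$. This paper makes four contributions.

Firstly, for every kernel in sufficiently high dimension, we construct a noise-free trifurcate distribution with class prior $1/10$ on which UC-PUAL misses most positives, unless $c'$ is of order at least $\min\{n,\exp(\Omega(\gamma^{-1/2}))\}$. For Gaussian kernels, dimension $O(\gamma^{-1/2})$ suffices. Changing the neighbourhood graph does not help, nor does any other 1-Lipschitz loss on the positives.

Secondly, for $c'=O(n)$ and small $\gamma,\epsilon$, we show that the dimension-free sample complexity of UC-PUAL, optimised over kernels, is $\exp(\Theta(\gamma^{-1/2}\log(1/\epsilon)))$.

Thirdly, in the same regime, we show that the absolute loss on both classes has $\gamma^{-1}$ in place of $\gamma^{-1/2}$. The asymmetry thus gains a square root in the exponent, and no more.

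Finally, we show that the hinge loss on both classes needs only $O(\gamma^{-4}\epsilon^{-2})$ instances on noise-free data. For $c'=O(n)$, it loses this advantage when the middle group may contain positives.

## 2. Related work

### 2.1. Guarantees for PU classifiers

Unbiased PU objectives were introduced in [3], and convex versions in [4]. Estimation error bounds for a fixed function class appear in [5,6]. They leave open how large the class must be for a particular loss. The consistency argument in [1] adapts Steinwart's argument for support vector machines [7].

### 2.2. Kernel methods under a margin

The closest lower bound is due to Daniely, Linial and Shalev-Shwartz [8], who generalised results for linear scores [9]. For every convex loss, they bound from below the approximation ratio of kernel learners of margin halfspaces that use $\exp(o(\gamma^{-2/7}))$ instances. Their hard distribution contains label noise. We follow their plan of reducing kernel scores to univariate polynomials and controlling these through the design of the distribution.

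Their theorem covers more losses than ours. For the losses studied here, we obtain the correct order of the exponent in both $\gamma$ and $\epsilon$, and for two of them we need no label noise. Our argument requires a score to be close to a polynomial in $L^1$, which is stronger than closeness after averaging over rotations. We obtain this from Ramsey's theorem, in the manner of spreading models [10].

Shalev-Shwartz, Shamir and Sridharan [11] used polynomial approximation inside a kernel space to obtain upper bounds of order $\exp(O(\gamma^{-1}\log(1/(\gamma\epsilon))))$. The loss of UC-PUAL corresponds to *one-sided* polynomial approximation [12]. Kanade and Thaler [13] showed that such approximation saves a square root for majorities and their disjunctions. Our upper bounds adapt these two ideas, and the lower bounds are the main new results.

### 2.3. Detail of UC-PUAL and two closely related objectives

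Let $X$ lie on the unit sphere $\mathbb S^{d-1}$ and let $Y\in\{-1,1\}$. The prior $\pi=\Pr(Y=1)\in(0,1)$ is known. Write $P$ for the law of $X$ given $Y=1$, and $U$ for the law of $X$. Independent i.i.d. samples of sizes $n_p$ and $n_u$ give empirical measures $\hat P$ and $\hat U$. Put $n=\min\{n_p,n_u\}$, and write $Q\varphi$ for $\int\varphi\,dQ$.

Let $k$ be a measurable kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $H$. A score is $f=g+\beta_0$ with $g\in H$ and $\beta_0\in\mathbb R$, and it predicts $+1$ where $f\ge0$. Consider

$$F(f)=\frac{\|g\|^2}{c'}+\frac{\Lambda(f)}c+\pi\hat P[\ell_+(f)-\ell_-(f)]+\hat U\ell_-(f),\qquad c'=\frac{2c}\lambda. \tag{1}$$

Here $\Lambda(f)=(n_p+n_u)^{-1}\sum w_{ij}(f(x_i)-f(x_j))^2$. The sum runs over the edges of the mutual $K$-nearest-neighbour graph, with weights in $[0,1]$. All degrees are at most $K$, so

$$0\le\Lambda(f)\le2K\|g\|^2. \tag{2}$$

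We compare three pairs of losses.

| Objective | $\ell_+(f)$ | $\ell_-(f)$ |
|---|---|---|
| Hinge | $[1-f]_+$ | $[1+f]_+$ |
| UC-PUAL | $[1-f]_+$ | $\lvert1+f\rvert$ |
| Absolute | $\lvert1-f\rvert$ | $\lvert1+f\rvert$ |

For the middle pair, Eq. (1) is Eq. (A.1) of [1] divided by $c$. Global minimisers exist for all three pairs, by the representer theorem and coercivity.

## 3. Methodology

### 3.1. Trifurcate data with a margin

A distribution belongs to $\mathcal T(d,\gamma)$ if there are a unit vector $w$ and an interval $I=[u_-,u_+]\subseteq[-1,1]$ such that, almost surely, one of the following holds:

- $w\cdot X\in I$ and $\Pr(Y=1\mid X)\le1/2$;
- $\operatorname{dist}(w\cdot X,I)\ge\gamma$ and $\Pr(Y=1\mid X)=1$.

The noise-free subclass $\mathcal T_0(d,\gamma)$ requires $\Pr(Y=1\mid X)=0$ in the first case. In both classes, the rule that predicts $-1$ exactly when $w\cdot x\in I$ is a Bayes classifier. We write $\mathcal R(f)$ for the 0–1 risk and $\mathcal R_{\rm Bayes}$ for its minimum.

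### 3.2. Admissible scores and kernels

A score is *admissible* if $F(f)\le F(-1)$, where $-1$ is the constant score with $g=0$. Every global minimiser is admissible. So is every iterate of a descent method started at that constant. Our lower bounds hold for every measurable choice of an admissible score, so they do not require the non-convex problem to be solved.

A *dot-product kernel* has the form $\sum_{j\ge0}a_j(x\cdot x')^j$, with $a_j\ge0$ and $\sum_ja_j\le1$. On the sphere, this includes the Gaussian kernel of any bandwidth. For an integer $J\ge1$, we use the following condition.

**Condition (D).** Either $k$ is a dot-product kernel and $d\ge60J$, or $k$ is arbitrary and $d\ge d_0(J,\gamma)$.

The finite number $d_0(J,\gamma)$ is constructed in Appendix A.2 and does not depend on the kernel.

### 3.3. Lower bound for UC-PUAL

**Theorem 1.** *Let $0<\gamma\le2^{-8}$, $J\ge1$, $\kappa=e^{8J\sqrt\gamma}$ and $0<\pi\le1/(6\kappa)$. Under Condition (D), there is a distribution in $\mathcal T_0(d,\gamma)$, with prior $\pi$ and half of the positives on each side of the negatives, that has the following property. Let $\ell_-(f)=|1+f|$ and let $\ell_+$ be any 1-Lipschitz function. For all sample sizes and hyper-parameters, every admissible $\hat f$ has expected recall*

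$$\mathbb E\,P(\hat f\ge0)\le30\,\kappa\sqrt{\pi c'}\,\big(n^{-1/2}+2^{-J}\big). \tag{3}$$

For example, take $\pi=1/10$ and $J=\lfloor1/(16\sqrt\gamma)\rfloor$. The expected recall is then at most $16\sqrt{c'}(n^{-1/2}+2^{-J})$, although the Bayes risk is zero. The F1-score is at most twice the recall, so it is small whenever this bound is small.

### 3.4. Upper bounds

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\gamma\le1$, $0<\epsilon\le1/2$ and $\lambda=4K$. In each case below, there are a Gaussian kernel and a value $c'\le n$, depending only on $\gamma$ and $\epsilon$, such that every global minimiser satisfies $\mathbb E\mathcal R(\hat f)-\mathcal R_{\rm Bayes}\le\epsilon$, for every $d$ and every distribution in the stated class.*

1. *UC-PUAL or Hinge on $\mathcal T(d,\gamma)$, if $n\ge\exp(C\gamma^{-1/2}\log(1/\epsilon))$.*
2. *Absolute on $\mathcal T(d,\gamma)$, if $n\ge\exp(C\gamma^{-1}\log(1/\epsilon))$.*
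3. *Hinge on $\mathcal T_0(d,\gamma)$, if $n\ge C\gamma^{-4}\epsilon^{-2}$.*

## 4. Comparison of the three objectives

### 4.1. Setting

Fix $A\ge1$, an objective, and one of the two classes of distributions. Take $n_p=n_u=n$. Call $n$ *sufficient* if, for every dimension and every prior, one can choose a kernel and hyper-parameters with $c'\le An$ so that a global minimiser has expected excess risk at most $\epsilon$ on every distribution in the class with that prior. Let $n^*$ be the least sufficient $n$.

The regime $c'\le An$ contains every schedule $c'=O(n^\delta)$ with $\delta\le1$. It therefore contains the schedules in [1, Theorem 1] for a Gaussian kernel on $\mathbb S^{d-1}$ with $d\ge3$. It also contains the experimental choice $c=n_u$ of [1], for fixed $\lambda$.

### 4.2. Results and analysis

**Theorem 3.** *For every $A\ge1$ there is $\epsilon_0(A)>0$ such that, for $0<\gamma\le2^{-8}$ and $0<\epsilon\le\epsilon_0(A)$, the value of $n^*$ is as in Table 1. All implied constants are absolute.*

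**Table 1.** Dimension-free sample complexity with the best kernel and $c'\le An$.

| Objective | Noise-free class $\mathcal T_0$ | Class $\mathcal T$ |
|---|---|---|
| Hinge | $O(\gamma^{-4}\epsilon^{-2})$ | $(1/\epsilon)^{\Theta(1/\sqrt\gamma)}$ |
| UC-PUAL | $(1/\epsilon)^{\Theta(1/\sqrt\gamma)}$ | $(1/\epsilon)^{\Theta(1/\sqrt\gamma)}$ |
| Absolute | $(1/\epsilon)^{\Theta(1/\gamma)}$ | $(1/\epsilon)^{\Theta(1/\gamma)}$ |

The last two rows support the motivation in [1,2]: leaving large positive scores unpenalised gives an exponential improvement, which no kernel can supply to the symmetric absolute loss.

The first two rows show the cost of the absolute loss on negatives. Both objectives use the same PU samples, so the gap is not caused by missing labels. On noise-free data, UC-PUAL pays a price that Hinge pays only when the classes overlap.

## 5. Conclusion and future work

For $c'=O(n)$ and small $\gamma,\epsilon$, the best dimension-free sample size for UC-PUAL on trifurcate data has logarithm of order $\gamma^{-1/2}\log(1/\epsilon)$. No choice of kernel improves this order.

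Three questions remain open. Theorem 3 does not cover $c'/n\to\infty$. The constants in the upper and lower exponents differ. Finally, the dimension $d_0$ for arbitrary kernels comes from Ramsey's theorem, and we do not know whether dimension $O(J)$ suffices beyond dot-product kernels.

## Appendix. Proofs of Theorems 1–3

Throughout, we write $t=1+f=g+b$. Note that $|g(x)|\le\|g\|$ for every $x$.

### A.1. Step 1: Sampling errors

Let $Q$ be $P$ or $U$. For a fixed measurable function $0\le\omega\le1$, define

$$\Delta(Q,\omega)=\sup_{\|g\|\le1,\ |b|\le2}\big|(\hat Q-Q)(\omega|g+b|)\big|,\qquad\Delta_Q=\Delta(Q,1).$$

**Lemma 1.** *We have $\mathbb E\Delta(Q,\omega)\le12\sqrt{Q\omega^2/n}$ and $\mathbb E\Delta_Q^2\le145/n$. For every $g\in H$ and $b\in\mathbb R$, both $|(\hat Q-Q)g|$ and $\big|(\hat Q-Q)|g+b|\big|$ are at most $\Delta_Q\|g\|$.*

*Proof.* Symmetrisation and contraction [14] each cost a factor of two. They bound the first expectation by four times the Rademacher average of the functions $\omega(g+b)$. By Cauchy–Schwarz, that average is at most $3\sqrt{Q\omega^2/n}$.

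Replacing one of the $n_Q$ observations changes $\Delta_Q$ by at most $2/n_Q$. The bounded-differences variance inequality [15] gives $\operatorname{Var}\Delta_Q\le1/n$, which proves the second bound.

For $|b|\le\|g\|$, the bound for $|g+b|$ follows by homogeneity. For $|b|\ge\|g\|$ we have $|g+b|=\pm(g+b)$ with a constant sign, so the deviation equals $|(\hat Q-Q)g|$. The case $b=\|g\|$ bounds this quantity. ∎

### A.2. Step 2: Reduction of a kernel to polynomials

**Lemma 2.** *Under Condition (D), there are a unit vector $w$ and random points $X_u\in\mathbb S^{d-1}$, $0\le u\le1/4$, on a common probability space, with $|w\cdot X_u-u|\le\gamma/2$ and the following property. For every $g\in H$ there is a random polynomial $p$ of degree at most $J$ such that*

$$\mathbb E|g(X_u)-p(u)|\le2^{1-J}\|g\|\qquad(0\le u\le1/4). \tag{A.1}$$

In the proof we may assume $\|g\|=1$.

#### A.2.1. Dot-product kernels

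Fix a unit vector $w$, let $\xi$ be uniform on the unit sphere of $w^\perp$, and put $X_u=uw+\sqrt{1-u^2}\,\xi$. Write

$$g(x)=\sum_j\sqrt{a_j}\,\langle\beta_j,x^{\otimes j}\rangle,\qquad\sum_j\|\beta_j\|^2=1,$$

and split the sum as $g_{\le J}+g_{>J}$.

For an independent copy $\xi'$,

$$\mathbb E(\xi\cdot\xi')^{2J}=\prod_{i=0}^{J-1}\frac{2i+1}{d-1+2i}\le\Big(\frac{2J}{d-1}\Big)^J\le\Big(\frac3{16}\Big)^{2J}.$$

Since $|X_u\cdot X_u'|\le1/16+|\xi\cdot\xi'|$, Minkowski's inequality gives $\mathbb E|X_u\cdot X_u'|^{2J}\le4^{-2J}$.

The features of degree above $J$ have kernel $k_{>J}$, with $|k_{>J}(x,x')|\le|x\cdot x'|^J$. Their second-moment operator has squared Hilbert–Schmidt norm $\mathbb Ek_{>J}(X_u,X_u')^2\le4^{-2J}$. Hence $\mathbb Eg_{>J}(X_u)^2\le4^{-J}$, and so $\mathbb E|g_{>J}(X_u)|\le2^{-J}$.

For fixed $\xi$, the function $z\mapsto g_{\le J}(zw+\sqrt{1-z^2}\,\xi)$ is analytic on $|z|<1$. Its vector argument has squared Hermitian norm $|z|^2+|1-z^2|\le3$, so the function is bounded by $3^{J/2}$. Let $p$ be its Taylor polynomial of degree $J$ at zero. By Cauchy's estimates, the remainder on $[0,1/4]$ is at most

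$$3^{J/2}\sum_{j>J}4^{-j}\le2^{-J}.$$

Adding the two errors proves (A.1).

#### A.2.2. A normal form for arbitrary kernels

Given $r$ disjoint blocks of $m$ coordinates and $y\in[m]^r$, let $x(y)$ have entry $r^{-1/2}$ in the $y_i$th coordinate of block $i$, for each $i$, and zeros elsewhere.

**Claim.** *For all $r,m$ and $\zeta>0$, in every sufficiently large dimension, every kernel admits blocks and numbers $a_S\ge0$ $(S\subseteq[r])$ with $\sum_Sa_S\le1$ such that*

$$\Big|k(x(y),x(y'))-\sum_Sa_S\mathbf 1[y_S=y'_S]\Big|\le\zeta\qquad(y,y'\in[m]^r). \tag{A.2}$$

*Proof.* Identify an $r$-subset of $[d]$ with its normalised indicator vector, and fix an integer $q\ge m$. Colour each $2r$-subset of $[d]$ by the values of $\lfloor qk\rfloor$ on all pairs of its $r$-subsets, indexed by their positions in increasing order. The number of colours is bounded in terms of $q$ and $r$. For large $d$, Ramsey's theorem gives a homogeneous set of size $qr+2r$.

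Split the first $qr$ elements of this set into $r$ consecutive blocks. The union of the supports of $x(y)$ and $x(y')$ can be padded to size $2r$ from the last $2r$ elements. The positions of the two supports in the padded set depend only on the sign vector $(\operatorname{sgn}(y_i-y'_i))_{i\le r}$. Thus, on $[q]^r$, the kernel is within $1/q$ of a function of this sign vector.

We show that, for some $q$ depending only on $r,m,\zeta$, this property implies (A.2) on $[m]^r$. Otherwise, take counterexamples with $q\to\infty$ and pass to a subsequence along which the $3^r$ values converge. The limit is a kernel $k_\infty$ on $\mathbb N^r$ that depends only on the sign vector and has diagonal at most one. It suffices to show that $k_\infty$ has exactly the form in (A.2), since this gives a contradiction.

Fix all coordinates of $y$ and $y'$ except the $i$th. Let $\phi_j$ and $\phi_j'$ be their feature vectors when that coordinate equals $j$. By symmetry of the inner product, $\langle\phi_j,\phi_l\rangle$ is the same for all $j\ne l$. Hence the averages $\bar\phi_1$ over $1\le j\le M$ and $\bar\phi_2$ over $M<j\le2M$ satisfy $\|\bar\phi_1-\bar\phi_2\|\le2/\sqrt M$. The same holds for $\phi'$.

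The values of $k_\infty$ for $y_i<y_i'$ and $y_i>y_i'$ are $\langle\bar\phi_1,\bar\phi_2'\rangle$ and $\langle\bar\phi_2,\bar\phi_1'\rangle$. They differ by at most $4/\sqrt M$ for every $M$, so they are equal. Therefore $k_\infty$ depends only on $\{i:y_i=y_i'\}$. Möbius inversion gives

$$k_\infty(y,y')=\sum_Sa_S\mathbf 1[y_S=y'_S],\qquad\sum_Sa_S\le1.$$

It remains to check the signs. For $S'\subseteq[r]$, take the product signed measure with factor $\delta_1-\delta_2$ in the coordinates of $S'$ and the uniform law on $[M]$ in the others. Integrating $k_\infty$ against this measure in both variables gives

$$0\le2^{|S'|}\sum_{S\supseteq S'}a_SM^{-|S\setminus S'|}.$$

Letting $M\to\infty$ gives $a_{S'}\ge0$. ∎

#### A.2.3. Proof of Lemma 2 for arbitrary kernels

Put $\tau=2^{-J}/4$ and $\iota=4\tau^2/J$. Choose $m\ge1+\tau^{-2}$ and $r\ge\max\{J/(\iota\gamma),\,8/\gamma^2\}$.

Let $G$ and $G'$ be the Gram matrices of the two kernels in (A.2). The square root is uniformly continuous on positive semidefinite matrices of this size with diagonal at most one. We can therefore choose $\zeta$ so that (A.2) implies $\|G^{1/2}-G'^{1/2}\|_{\rm op}\le\tau$. The Claim now defines $d_0(J,\gamma)$.

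The vector of values $g(x(y))$ equals $G^{1/2}\alpha$ for some $\alpha$ with $\|\alpha\|_2\le1$. It is thus uniformly within $\tau$ of $G'^{1/2}\alpha$. The latter is a function of norm at most one for the second kernel, so it has the form

$$\tilde g(y)=\sum_S\sqrt{a_S}\,g_S(y_S),\qquad\nu_S^2:=\sum_{y_S}g_S(y_S)^2,\qquad\sum_S\nu_S^2\le1.$$

In particular, $\sum_S\sqrt{a_S}\,\nu_S\le1$.

Define the set of influential blocks by

$$V=\Big\{i:\sum_{S\ni i,\ |S|\le J}a_S>\iota\Big\}.$$

It does not depend on $g$, and $|V|\le J/\iota$. Draw the coordinates of $y$ independently as follows. For $i\notin V$, let $y_i=1$ with probability $u$, and otherwise let $y_i$ be uniform on $\{2,\dots,m\}$. For $i\in V$, always use the latter uniform law.

Put $z_i=\mathbf 1[y_i=1]$, $z^S=\prod_{i\in S}z_i$ and $\theta_S=\sqrt{a_S}\,g_S(1,\dots,1)$. Then

$$\tilde g(y)=\sum_{|S|\le J}\theta_Sz^S+\sum_{|S|>J}\theta_Sz^S+\sum_{S:\,z^S=0}\sqrt{a_S}\,g_S(y_S).$$

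We treat the three sums in reverse order.

Given $z$ with $z^S=0$, the variable $y_S$ is uniform on at least $m-1$ values. The third sum therefore has $L^1$ norm at most $\sum_S\sqrt{a_S}\,\nu_S/\sqrt{m-1}\le\tau$.

The second sum has $L^1$ norm at most $\sum_{|S|>J}|\theta_S|u^{|S|}\le4^{-J-1}\le\tau$.

The first sum has mean

$$p(u)=\sum_{|S|\le J,\ S\cap V=\emptyset}\theta_Su^{|S|}.$$

By bounded differences and Cauchy–Schwarz, its variance is at most

$$\frac14\sum_{i\notin V}\Big(\sum_{S\ni i,\ |S|\le J}|\theta_S|\Big)^2\le\frac\iota4\sum_{|S|\le J}|S|\nu_S^2\le\tau^2.$$

Together these bounds give $\mathbb E|g(x(y))-p(u)|\le4\tau=2^{-J}$.

Finally, put $w=x(1,\dots,1)$, so that $w\cdot x(y)=r^{-1}\sum_iz_i$. This variable has mean within $\gamma/4$ of $u$ and variance at most $1/(4r)$. By Chebyshev's inequality, the event $|w\cdot x(y)-u|\le\gamma/2$ has probability at least $1/2$. Let $X_u$ have the law of $x(y)$ conditioned on this event. Conditioning at most doubles the error, which proves (A.1). Here $p$ is deterministic, so any coupling of the $X_u$ will do. ∎

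### A.3. Step 3: Construction of the hard distributions

**Lemma 3.** *Assume Condition (D) and $\gamma\le2^{-8}$. Let either*

$$\text{(a)}\quad\mu=0,\ \ \kappa=e^{8J\sqrt\gamma},\qquad\text{or}\qquad\text{(b)}\quad0<\mu\le\tfrac12,\ \ \kappa=e^{160J\gamma}/\mu.$$

*Put $\rho=6\kappa2^{-J}$. There are probability measures $N,P_0,P_1$, carried by disjoint sets $E_N,E_0,E_1$, such that every $t=g+b$ satisfies*

$$P_0|t|\le\kappa N|t|+\frac\mu4P_1|t|+\rho\|g\|. \tag{A.3}$$

*Moreover, $N$ is carried by a slab $\{w\cdot x\in I\}$. Each of $P_0$ and $P_1$ is carried by $\{\operatorname{dist}(w\cdot x,I)\ge\gamma\}$ and has half of its mass on each side.*

*Proof.* Write $u=1/8+v/16$ for $v\in[-2,2]$, and let $Q_v$ be the law of $X_u$ from Lemma 2. Put $h=32\gamma\le1/8$ and $v_0=1+h$. For a polynomial $p$ in $v$ of degree at most $J$, let

$$M_-=\max_{[-1,1]}|p|,\qquad M_+=\max_{[1+2h,\,2]}|p|.$$

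We first show that

$$|p(v_0)|\le\kappa M_-+\frac\mu4M_+. \tag{A.4}$$

The extremal property of the Chebyshev polynomial $T_J$ [16] states that $|p(v)|\le T_J(v)M_-$ for $v\ge1$. Also $T_J(v)\le(v+\sqrt{v^2-1})^J$. In case (a), this gives $|p(v_0)|\le e^{J\sqrt{2h}}M_-=\kappa M_-$.

In case (b), the product $p(v_0-s)p(v_0+s)$ is a polynomial of degree at most $J$ in $s^2$. Its modulus is at most $M_-M_+$ for $s^2\in[h^2,1/4]$. The extremal property on that interval gives

$$|p(v_0)|^2\le\Big(\frac{1+2h}{1-2h}\Big)^JM_-M_+\le e^{5hJ}M_-M_+=\kappa\mu M_-M_+.$$

The arithmetic–geometric mean inequality now yields (A.4).

The right side of (A.4) is the support function of the compact convex set of functionals

$$\kappa\operatorname{conv}\{\pm\delta_v:|v|\le1\}+\frac\mu4\operatorname{conv}\{\pm\delta_v:1+2h\le v\le2\}.$$

By finite-dimensional separation, $\delta_{v_0}$ belongs to this set. Hence there are finitely supported probability measures $\sigma_-$ on $[-1,1]$ and $\sigma_+$ on $[1+2h,2]$ such that

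$$|p(v_0)|\le\kappa\,\sigma_-|p|+\frac\mu4\,\sigma_+|p|\qquad\text{whenever }\deg p\le J. \tag{A.5}$$

Set $\bar Q_v=(Q_v+Q_{-v})/2$, and define

$$N=\int\bar Q_v\,d\sigma_-(v),\qquad P_0=\bar Q_{v_0},\qquad P_1=\int\bar Q_v\,d\sigma_+(v).$$

Let $p$ be the polynomial from Lemma 2, written in the variable $v$. Apply (A.5) to $p(v)+b$ and $p(-v)+b$, average, and take expectations. By (A.1), replacing the polynomial by $t$ costs at most $(1+\kappa+\mu/4)2^{1-J}\|g\|\le\rho\|g\|$. This proves (A.3).

A change of $h$ in $v$ is a change of $2\gamma$ in $u$, while $|w\cdot X_u-u|\le\gamma/2$. The assertions about supports follow with $I=[1/16-\gamma/2,\ 3/16+\gamma/2]$. ∎

### A.4. Step 4: Proof of Theorem 1

We treat two cases together. In case (a) of Lemma 3, the losses are those of Theorem 1. In case (b), the objective is Absolute.

Assume $\pi\le1/(6\kappa)$. Give the negatives the law $N$ and the positives the law $P=(1-\mu)P_0+\mu P_1$. This distribution belongs to $\mathcal T_0(d,\gamma)$.

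Let $\psi=\ell_+-\ell_-$ and $\chi(t)=(\psi(-1)-\psi(t-1))/2$. Then $\chi(t)\le|t|$, and in case (b) also $\chi(t)\le2$. Since $\Lambda\ge0$ and $\Lambda(-1)=0$, admissibility implies

$$\|g\|^2/c'+\hat U|t|\le2\pi\hat P\chi(t). \tag{A.6}$$

In particular, $|b|-\|g\|\le2\pi(|b|+\|g\|)$. As $\pi\le1/6$, this gives $|b|\le2\|g\|$. The weighted deviations of Step 1 therefore apply to $t$, by homogeneity.

We next discard most of the loss on the negatives, which reduces its sampling error. Let $\omega$ equal $5\pi\kappa$ on $E_N$, one on $E_1$, and zero elsewhere. Then $0\le\omega\le1$ and $U\omega^2\le25\pi^2\kappa^2+\pi\mu$. By (A.3) and $5(1-\pi)\ge4$,

$$\begin{aligned}\hat U|t|&\ge U(\omega|t|)-\Delta(U,\omega)\|g\|\\&\ge4\pi P_0|t|-\big(4\pi\rho+\Delta(U,\omega)\big)\|g\|.\end{aligned}$$

For the right side of (A.6), almost surely,

$$\hat P\chi(t)\le P_0|t|+\Delta(P,\mathbf 1_{E_0})\|g\|+2\hat P(E_1),$$

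where $\hat P(E_1)=0$ in case (a).

Put $W=\Delta(U,\omega)+2\pi\Delta(P,\mathbf 1_{E_0})+4\pi\rho$. Substituting into (A.6) gives

$$2\pi P_0|t|\le W\|g\|-\frac{\|g\|^2}{c'}+4\pi\hat P(E_1)\le\frac{c'W^2}4+4\pi\hat P(E_1).$$

The event $f\ge0$ is the event $t\ge1$. Markov's inequality and $\min\{1,s\}\le\sqrt s$ therefore give

$$P_0(f\ge0)\le W\sqrt{c'/(8\pi)}+2\hat P(E_1). \tag{A.7}$$

This holds simultaneously for all admissible scores. By Lemma 1 and $\kappa\ge1$,

$$\mathbb EW\le84\pi\kappa(n^{-1/2}+2^{-J})+12\sqrt{\pi\mu/n}.$$

Since $P(f\ge0)\le P_0(f\ge0)+\mu$ and $\mathbb E\hat P(E_1)=\mu$, we conclude that

$$\mathbb EP(\hat f\ge0)\le30\kappa\sqrt{\pi c'}\,(n^{-1/2}+2^{-J})+5\sqrt{\mu c'/n}+3\mu. \tag{A.8}$$

Case (a) is Theorem 1. ∎

### A.5. Step 5: Proof of Theorem 2

#### A.5.1. An oracle inequality

Let $L(f)=\mathbb E\,\ell_Y(f(X))$ be the expected loss. All three pairs dominate the hinge pair and agree with it on $[-1,1]$. The $\pm1$-valued Bayes rule thus has expected loss $2\mathcal R_{\rm Bayes}$. Zhang's inequality [17] bounds the excess 0–1 risk by the excess hinge risk, so

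$$\mathcal R(f)-\mathcal R_{\rm Bayes}\le L(f)-2\mathcal R_{\rm Bayes}. \tag{A.9}$$

Each loss is a constant plus a linear combination of $f$, $|f-1|$ and $|f+1|$ whose absolute coefficients sum to one. By Lemma 1, the empirical loss in Eq. (1) differs from $L(f)$ by at most $D\|g\|$, where $D=2\Delta_P+\Delta_U$ and $\mathbb ED^2\le1305/n$.

With $\lambda=4K$, Eq. (2) gives $\Lambda(f)/c\le\|g\|^2/c'$. For a fixed score $f^\circ=g^\circ-1$ with $\|g^\circ\|\le B$, every global minimiser satisfies

$$\begin{aligned}L(\hat f)&\le F(\hat f)+D\|\hat g\|-\|\hat g\|^2/c'\\&\le F(f^\circ)+c'D^2/4\\&\le L(f^\circ)+3B^2/c'+c'D^2/2.\end{aligned}$$

Take $c'=12B^2/\epsilon$ and $n\ge32000B^2/\epsilon^2$. Then $c'\le n$ and $\mathbb EL(\hat f)\le L(f^\circ)+\epsilon/2$. By (A.9), it remains to find $f^\circ$ with $L(f^\circ)\le2\mathcal R_{\rm Bayes}+\epsilon/2$ and suitably small $B$.

#### A.5.2. Choice of the comparison score

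Use the Gaussian kernel

$$e^{-J\|x-x'\|^2/2}=e^{-J}\sum_{j\ge0}\frac{J^j}{j!}(x\cdot x')^j.$$

Its coefficients of degree at most $J$ are at least $e^{-J}$. Let $p=\sum_{j\le J}p_ju^j$ be bounded in modulus by $M$ on $[-1,1]$. Bernstein's growth inequality [16] gives $|p(z)|\le(1+\sqrt2)^JM$ for $|z|=1$. By Parseval's identity, $g^\circ(x)=p(w\cdot x)$ satisfies

$$\|g^\circ\|^2\le e^J\sum_jp_j^2\le16^JM^2.$$

We may therefore take $B=4^JM$.

*Case 1.* Let $J=\lceil\gamma^{-1/2}\log(18/\epsilon)\rceil$ and

$$p(u)=\frac\epsilon4\big[T_J(1+u-u_+)+T_J(1+u_--u)\big].$$

For $u\in[-1,1]$, both arguments lie in $[-1,3]$. Both Chebyshev terms are then at least $-1$, and we may take $M=6^J$. On $I$ we have $|p|\le\epsilon/2$. At distance at least $\gamma$ from $I$, one term is at least $T_J(1+\gamma)\ge e^{J\sqrt\gamma}/2$, so $p\ge2$.

Thus $f^\circ$ is within $\epsilon/2$ of the Bayes rule in the slab and has zero hinge loss on the outer groups. Since the losses are 1-Lipschitz, the required bound holds with $B=24^J$.

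*Case 2.* We use the following result [18, Lemma 25]. For $\delta>0$ and $\eta\in(0,1/2)$, there is a polynomial $s$ of degree $O(\delta^{-1}\log(1/\eta))$ with $|s|\le1$ on $[-2,2]$ and $|s(v)-\operatorname{sgn}v|\le\eta$ for $\delta\le|v|\le2$. Take $\delta=\gamma/4$, $\eta=\epsilon/4$ and

$$p(u)=2+s\Big(\frac{u-u_+-\gamma/2}2\Big)+s\Big(\frac{u_--u-\gamma/2}2\Big).$$

Then $f^\circ$ is almost surely within $\epsilon/2$ of the Bayes rule. We may take $B=4^{J+1}$ with $J=O(\gamma^{-1}\log(1/\epsilon))$.

*Case 3.* Take $J=2$ and $p(u)=2(u-u_-)(u-u_+)/\gamma^2$. Then $Yf^\circ(X)\ge1$ almost surely, so $L(f^\circ)=0$. We may take $B=128\gamma^{-2}$. ∎

### A.6. Step 6: Proof of Theorem 3

The upper bounds follow from Theorem 2. Since $\mathcal T_0\subseteq\mathcal T$, three lower bounds remain.

#### A.6.1. Hinge loss with positives inside the slab

Use case (a) of Lemma 3. Let $\pi_0>0$ satisfy $\pi:=\pi_0(1+4\kappa)\le1/6$. Give the negatives the law $N$, and define the positive law by

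$$\pi P=\pi_0P_0+4\kappa\pi_0N.$$

Then $U=\pi_0P_0+(1-\pi_0)N$. The posterior in the slab is $4\kappa\pi_0/(1-\pi_0)<1/2$. The distribution thus belongs to $\mathcal T(d,\gamma)$, and the excess risk of $f$ is at least $\pi_0P_0(f<0)$.

Write $t_\pm=\max\{\pm t,0\}$. For the hinge pair, $\psi(f)-\psi(-1)\ge t_--2t_+$. As $4\pi\le1$, admissibility implies

$$\|g\|^2/c'+4\pi\hat Ut_++\pi\hat P(t_--2t_+)\le0.$$

By Lemma 1, replacing $\hat U,\hat P$ by $U,P$ costs at most $(4\pi\Delta_U+2\pi\Delta_P)\|g\|$. Moreover, $4\pi Ut_+\ge3\pi Nt_+\ge12\kappa\pi_0Nt_+$. With (A.3), this gives

$$\begin{aligned}4\pi Ut_++\pi P(t_--2t_+)&\ge4\kappa\pi_0N|t|-2\pi_0P_0|t|\\&\ge2\pi_0P_0|t|-4\pi_0\rho\|g\|.\end{aligned}$$

Hence $2\pi_0P_0|t|\le c'W^2/4$, where now $W=4\pi\Delta_U+2\pi\Delta_P+4\pi_0\rho$. Since $\pi\le5\kappa\pi_0$, Lemma 1 gives $\mathbb EW\le360\kappa\pi_0(n^{-1/2}+2^{-J})$. As in (A.7),

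$$\mathbb EP_0(\hat f\ge0)\le128\,\kappa\sqrt{\pi_0c'}\,(n^{-1/2}+2^{-J}). \tag{A.10}$$

#### A.6.2. Choice of parameters

Take $d\ge d_0(J,\gamma)$, with $J$ as specified below. If $n\le4^J$ and $c'\le An$, then

$$\sqrt{c'}\,(n^{-1/2}+2^{-J})\le2\sqrt A.$$

For UC-PUAL take $\pi=2\epsilon$, and for Hinge take $\pi_0=2\epsilon$. In both cases let

$$J=\Big\lfloor\frac{\log(1/(2\epsilon))}{32\sqrt\gamma}\Big\rfloor,\qquad\text{so that}\quad\kappa\le(2\epsilon)^{-1/4}.$$

The right sides of (3) and (A.10) are then at most $256\sqrt A\,(2\epsilon)^{1/4}$.

For Absolute take $\pi=2\epsilon$, $\mu=(2\epsilon)^{1/4}$ and

$$J=\Big\lfloor\frac{\log(1/(2\epsilon))}{1280\gamma}\Big\rfloor,\qquad\text{so that}\quad\kappa\le(2\epsilon)^{-3/8}.$$

The right side of (A.8) is then at most $68\sqrt A\,(2\epsilon)^{1/8}$.

Choose $\epsilon_0(A)$ so small that these bounds are below $1/2$, that $J\ge1$, and that the conditions on $\pi$ and $\mu$ hold. This choice is uniform in $\gamma\le2^{-8}$.

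In each case, a region of mass $2\epsilon$ that contains only positives is more than half misclassified in expectation. The expected excess risk therefore exceeds $\epsilon$, for every kernel and all hyper-parameters with $c'\le An$. Hence $n^*>4^J$, which gives the lower bounds in Table 1. ∎
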